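\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp tolerance of network synchronization to random mismatches in the coupling matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we determine how large the random errors in a coupling matrix can be before a network of nonlinear, possibly chaotic, units stops following its nominal dynamics in near synchrony. The errors are symmetric and Gaussian, and they violate the zero-row-sum condition. The network is undirected, the coupling is linear with strength above a fixed multiple of a mixing time, and any uncoupled variables are contracting, as for Lorenz systems coupled through the first variable. For spectrally homogeneous networks, which include vertex-transitive networks and networks of bounded eigenratio, we prove a spectral condition that is necessary and sufficient up to constant factors. For arbitrary undirected networks and fixed accuracy, we find the tolerance up to a logarithmic factor. First-order theory misses an obstruction that is quadratic in the errors. A diagonal correction, fixed before the errors are drawn, removes it. On periodic lattices of dimension at least four, this raises the tolerance from a negative power of the size to a negative power of its logarithm. The results hold for the nonlinear equations, for all times, and uniformly in the network size.
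\end{abstract}

\textbf{Introduction.} Many networks of coupled dynamical systems are designed so that all their units follow one chaotic trajectory \cite{Rev}. The design is described by equations of the form
\begin{equation}\label{nom}
\dot x_i=F(x_i)+\sigma\sum_{j=1}^N A^{NOM}_{ij}H(x_j),\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\mathbb R^n$ and the rows of $A^{NOM}$ sum to zero. The coupling then vanishes when all states agree, and the master stability function \cite{PC} decides from the eigenvalues of $A^{NOM}$ whether such a solution is linearly stable.

In a physical realization the row sums are not exactly zero. Sorrentino and Porfiri \cite{SP}, building on \cite{ROH,SBN}, expanded the equations to first order in the mismatches of units, outputs and couplings. In their extended master stability function, the deviations of the row sums force the transverse modes. The mean row sum modifies the synchronous dynamics, and for independent errors it tends to zero as $N$ grows.

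That expansion is made at a fixed network. It leaves open the question on which a large experiment depends: \emph{how accurate must the couplings of a given $N$-node network be?} A poorly connected network needs a large $\sigma$, which amplifies every error. Moreover, even small errors can greatly exceed the spectral gap, so that perturbation theory for the eigenvalues does not apply.

We answer this question for the error model used in \cite{SP}, in undirected networks with sufficiently strong linear coupling and contracting uncoupled variables. For spectrally homogeneous networks and relative errors of size $\eps$, the best attainable accuracy is of order $\eps\Phi+\eps^2R$, as long as this quantity is small. Both $\Phi$ and $R$ are explicit functions of $\sigma$ and the Laplacian spectrum. The first term is the linear response of the worst node. The second is absent from first-order theory, can dominate in large lattices, and can be removed without measuring any error. A corresponding law holds, up to logarithms, for every undirected topology.

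\medskip
\textbf{Problem statement.} Consider a connected network with $N\ge2$ nodes and weights $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$. Let $d_i=\sum_jw_{ij}$, let $\bar d$ be the mean degree, and let $D=\diag(d_i)$. The Laplacian $L=D-w$ has eigenvalues $0=\ell_1<\ell_2\le\dots\le\ell_N$, and $A^{NOM}=-L$. The realized network is
\begin{align}
\dot x_i&=F(x_i)+f_i(x_i)+\sigma\sum_jA_{ij}\,\Gamma\big((1+p_j)x_j+p_j'\big),\label{net}\\
A_{ij}&=A^{NOM}_{ij}(1+\eps\rho_{ij})+\theta_i1_{\{i=j\}}.\label{A}
\end{align}
The $\rho_{ij}=\rho_{ji}$, $i\le j$, are independent standard normal variables. The functions $f_i$, scalars $p_j$ and vectors $p'_j$ are deterministic mismatches of the units and outputs. The vector $\theta$ is a \emph{trim}, that is, a deterministic correction chosen without knowledge of $\rho$. The coupling model of \cite{SP} is $\theta=0$.

A \emph{reweighting} of the network consists of node masses $m_i\in[1/16,16]$ and symmetric weights $\tilde w_{ij}\in[w_{ij}/16,16w_{ij}]$. We write $M=\diag(m_i)$ and let $\tilde L$ be the Laplacian of $\tilde w$. Put $\osc v=\max_{i,j}|v_i-v_j|$. The \emph{mixing time} $T$ is the least time such that $\osc(e^{-TM^{-1}\tilde L}v)\le\frac12\osc v$ for all $v$ and all reweightings. The usual spectral gap estimates give $(\log2)/\ell_2\le T\le C(\log N)/\ell_2$.

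For an accuracy $\delta>0$, we make the following assumptions.

(i) $F$ and $f_i$ are $C^1$. The equation $\dot x=F(x)$ has a compact asymptotically stable invariant set $\mathcal A$, and $U$ is a compact convex neighborhood of $\mathcal A$.

(ii) $\Gamma$ is the projection onto the coupled coordinates and $\Gamma\mathcal A\ne\{0\}$. For some $\kappa>0$, we have $v^TDF(x)v\le-\kappa|v|^2$ whenever $x\in U$ and $\Gamma v=0$.

(iii) $\sigma\ge\sigma_0T$ and $\delta\le\delta_0$, while $\sup_U|f_i|$, $|p_i|$ and $|p_i'|$ are at most $c_0\delta$.

The contraction condition in (ii) is of the type used in \cite{PN}. It is void for $\Gamma=I$, and it holds for the Lorenz system coupled through its first variable. The positive constants $\sigma_0,\delta_0,c_0$, and the generic constants $c,C$, depend only on $F,\Gamma,\mathcal A,U$ and, where it occurs, on the number $K$ introduced below. They never depend on $N,w,\sigma,\delta$ or $\eps$.

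We call the network \emph{$\delta$-synchronized} if, for every $a\in\mathcal A$, the solution with $x_1(0)=\dots=x_N(0)=a$ admits a Lipschitz curve $s$ such that
\begin{equation}\label{sync}
\max_i|x_i(t)-s(t)|\le\delta,\qquad|\dot s(t)-F(s(t))|\le\delta,\qquad\text{for a.e. }t\ge0.
\end{equation}
Thus the units stay together and obey the nominal dynamics, both to accuracy $\delta$. The error level $\eps$ is \emph{admissible} if, for some trim, the network is $\delta$-synchronized with probability at least $3/4$. It is \emph{admissible without trim} if this holds for $\theta=0$.

Earlier work does not determine these levels. In \cite{MS}, lower bounds on the probability of synchronization are derived from the linearized equations. In \cite{NPS}, second-order perturbation theory is used to treat larger heterogeneity. Rigorous sufficient conditions for the persistence of synchronization are given in \cite{PERV,MMP}. The coupling perturbations in \cite{MMP} vanish on the synchronous manifold and are controlled by the spectral gap, and the problem of finding necessary and sufficient conditions is raised there.

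Let $\Pi(\lambda)$ be the spectral projection of $L$ onto $[0,\lambda]$. The network is \emph{$K$-homogeneous} if
\[
\max_i d_i\le K\min_i d_i,\qquad\Pi(\lambda)_{ii}\le\frac KN\,\#\{k:\ell_k\le K\lambda\}\quad\text{for all }i\text{ and }\lambda\ge0.
\]
Vertex-transitive networks are $1$-homogeneous. Networks with $\ell_N/\ell_2\le K/2$ are $K$-homogeneous, since $\ell_2\le2\min d_i$ and $\ell_N\ge\max d_i$. Define the modal gains $\gamma_k=\gamma(\ell_k)$, where $\gamma(\ell)=\sigma\bar d/(1+\sigma\ell)$. Let $k_j=2^{2^j-1}$, and let $J$ be the largest $j$ with $k_j\le N$. Set
\begin{equation}\label{Phi}
\tau_j^2=\frac1N\sum_{k=1}^N\min(\gamma_k,\gamma_{k_j})^2,\qquad
\Phi=\sum_{j=0}^J2^{j/2}\tau_j,\qquad
R=\frac{\sigma\bar d}{N}\sum_{k=1}^N\gamma_k .
\end{equation}

\begin{theorem}\label{T1}
Assume (i)--(iii), and let the network be $K$-homogeneous.

(a) The level $\eps$ is admissible if $\eps\Phi\le c\delta$, and only if $\eps\Phi\le C\delta$.

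(b) It is admissible without trim if $\eps\Phi+\eps^2R\le c\delta$, and only if $\eps\Phi+\eps^2R\le C\delta$.
\end{theorem}

For a general network, put $G=(I+\sigma L)^{-1}$ and $R_i=\sigma^2d_i^2G_{ii}$. The capacity of a nonempty set of nodes $S$ is
\[
\capa(S)=\min\{v^T(I+\sigma L)v:\ v\ge1\text{ on }S\}.
\]
Define
\[
\alpha=\max_S\frac{\sigma(\sum_{i\in S}d_i^2)^{1/2}}{\capa(S)},\qquad
\alpha'=\max_S\frac{\sum_{i\in S}R_i}{\capa(S)},\qquad
\Lambda=1+\log\frac{\sum_id_i^2}{\min_id_i^2}.
\]
For unweighted networks, $\Lambda\le1+3\log N$.

\begin{theorem}\label{T2}
Assume (i)--(iii), and let the network be any connected undirected network.

(a) The level $\eps$ is admissible if $\eps\alpha\Lambda\le c\delta$, and only if $\eps\alpha\le C\delta$.

(b) It is admissible without trim if $(\eps\alpha+\eps^2\alpha')\Lambda\le c\delta$, and only if $\eps\alpha\le C\delta$ and $\eps^2\alpha'\le C$.
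\end{theorem}

In the sufficiency statements, the initial states may be anywhere within $c_0\delta$ of $a$. The trim depends only on $w$, $\sigma$ and $\eps$, and it is a single number for a vertex-transitive network.

In the proofs we replace $w,\theta$ by $\sigma w,\sigma\theta$, so that $\sigma=1$ and $T\le1/\sigma_0$. Taking $\sigma_0\ge3$ ensures $d_i\ge1$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^N$, $1_N$ for the vector of ones, and $e_i$ for the coordinate vectors. By a converse Lyapunov theorem, we can take $\delta_0$ so small that any curve starting within $\delta_0$ of $\mathcal A$, with $|\dot s-F(s)|\le\delta_0$, stays at distance greater than $\delta_0$ from the complement of $U$.

\medskip
\textbf{Removal of the row-sum errors.} We first convert the row-sum errors exactly into small mismatches of the units. The tool is Doob's transform by a positive vector that is almost annihilated by $A$. A related use of the Cole--Hopf transform, for phase oscillators, appears in \cite{BT}.

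\begin{lemma}\label{L1}
Let $A$ be symmetric, with $w_{ij}/2\le A_{ij}\le3w_{ij}/2$ for $i\ne j$. Suppose that $\psi_i=e^{h_i}$ satisfies $(A\psi)_i=h_i\psi_i$ for all $i$, and that $\|h\|\le c_0\delta$. Then (\ref{sync}) holds for every solution with $\max_i|x_i(0)-a|\le c_0\delta$ for some $a\in\mathcal A$.
\end{lemma}

\begin{proof}
Put $y_i=((1+p_i)x_i+p_i')/\psi_i$. The masses $m_i=\psi_i^2/(1+p_i)$ and weights $\tilde w_{ij}=A_{ij}\psi_i\psi_j$ form a reweighting. Equation (\ref{net}) becomes
\[
\dot y_i=F(y_i)+\zeta_i-\Gamma(M^{-1}\tilde Ly)_i,
\]
where
\[
\zeta_i=\frac{1+p_i}{\psi_i}(F+f_i)(x_i)-F(y_i)+(1+p_i)h_i\Gamma y_i .
\]
Consider a time interval $[0,t]$ on which all $x_i,y_i$ lie in $U$. There $|\zeta_i|\le Cc_0\delta$. Let $X$ and $Y$ be the suprema of $\osc\Gamma y$ and $\osc(I-\Gamma)y$ over this interval.

For $v=(I-\Gamma)(y_i-y_j)$, assumption (ii) gives
\[
\tfrac12\tfrac{d}{dt}|v|^2\le-\kappa|v|^2+C|v|(X+c_0\delta),
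\]
so $Y\le C(X+c_0\delta)$. The semigroup $e^{-tM^{-1}\tilde L}$ contracts oscillations by the factor $2^{-\lfloor t/T\rfloor}$. Duhamel's formula therefore gives $X\le Cc_0\delta+CT(X+Y+c_0\delta)$. If $\sigma_0$ is large, then $X+Y\le Cc_0\delta$.

The coupling term drops out of the equation for $s=\sum m_iy_i/\sum m_i$. Hence $|\dot s-F(s)|$, $|y_i-s|$ and $|x_i-s|$ are at most $Cc_0\delta$, which is at most $\delta$ for small $c_0$. By the choice of $\delta_0$, no $x_i$ or $y_i$ reaches the boundary of $U$, so these bounds hold for all times.
\end{proof}

We next construct $h$. For a reweighting, let $\tilde G=(M+\tilde L)^{-1}$. The maximum principle and comparison of quadratic forms give
\begin{equation}\label{Gt}
0\le\tilde G_{ij}\le\tilde G_{jj}\le16G_{jj},\qquad\tilde GM1_N=1_N .
\end{equation}
With $g$ a standard normal vector, and suprema taken over all reweightings, define
\[
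\mu=\sup\E\|\tilde GDg\|,\qquad\mu'=\sup\max_i\sum_j\tilde G_{ij}R_j .
\]
Applying $I+L$ to $GDg$ shows that $\|g\|\le3\|GDg\|$. Hence $\mu\ge c\sqrt{\log N}$.

Fix a smooth odd function $\chi$ with $|\chi|\le1/2$, $|\chi'|\le1$, and $\chi(t)=t$ for $|t|\le1/4$. Let $\hat A$ be obtained from (\ref{A}) by replacing $\eps\rho_{ij}$ with $\chi(\eps\rho_{ij})$ for $i\ne j$. By Markov's inequality, $\Prob(\hat A\ne A)\le C\eps\sqrt{\log N}\le C\eps\mu$. With $\psi_i=e^{h_i}$, the equations $(\hat A\psi)_i=h_i\psi_i$ read
\begin{equation}\label{HJ}
h_i-\sum_{j\ne i}\hat A_{ij}e^{h_j-h_i}=\hat A_{ii}.
\end{equation}
As a function of $h$, the left-hand side has the invertible Jacobian $I+M^{-1}\tilde L$, where now $m_i=\psi_i^2$ and $\tilde w_{ij}=\hat A_{ij}\psi_i\psi_j$. Evaluation at the largest and smallest $h_i$ shows that this function is proper. It is therefore a diffeomorphism of $\mathbb R^N$.

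Thus (\ref{HJ}) has a unique solution, smooth in $(\eps\rho,\theta)$. A variation $d\hat A$ produces
\begin{equation}\label{dh}
dh=\tilde G\xi,\qquad\xi_i=\psi_i\sum_j(d\hat A)_{ij}\psi_j .
\end{equation}
The key observation is that $(m,\tilde w)$ is a reweighting whenever $\|h\|\le1$, however large the errors are relative to the spectral gap.

\begin{lemma}\label{L2}
If $\eps\mu\le c$, there is a trim, invariant under the automorphisms of the network, such that
\[
\E\min(\|h\|,1)\le C\eps\mu,\qquad|\theta_i|\le C(\eps\mu+\eps^2R_i).
\]
\end{lemma}

\begin{proof}
Let $r=\min(\|h\|,1)$, $\omega=\min(1,2-2r)$, and $\Theta=\omega(\psi-1_N)$. These are Lipschitz functions of $h$ in the maximum norm, with absolute constants, and they are constant on $\{\|h\|\ge1\}$.

\emph{Concentration.} We use the rotation argument of Maurey and Pisier \cite{Pis}. Let $\rho'$ be an independent copy of $\rho$, and let $\rho_t=\rho\cos t+\rho'\sin t$. Then $\rho_t$ and $\dot\rho_t$ are independent copies of $\rho$.

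Condition on $\rho_t$, and suppose that $\|h(\rho_t)\|\le1$. By (\ref{dh}), $\frac{d}{dt}h(\rho_t)=\tilde G\xi$, where $\xi$ is centered Gaussian and
\[
v^T\xi=\eps\sum_{i<j}w_{ij}\chi'(\eps\rho_{t,ij})\psi_i\psi_j(v_i+v_j)\dot\rho_{t,ij}-\eps\sum_id_i\psi_i^2v_i\dot\rho_{t,ii}.
\]
The variance of this sum is at most $3e^4\eps^2\sum_id_i^2v_i^2$. So the covariance of $\xi$ is dominated by that of $C\eps Dg$, and the conditional expectation of $\|\tilde G\xi\|$ is at most $C\eps\mu$. When $\|h(\rho_t)\|>1$, the derivatives of $r$ and $\Theta$ vanish. Integrating over $0\le t\le\pi/2$ and using Jensen's inequality, we obtain, for every $\theta$,
\begin{equation}\label{conc}
\E\|\Theta-\E\Theta\|+\E|r-\E r|\le C\eps\mu .
\end{equation}
Suppose that $\E\Theta=0$ and $\E r\le1/4$. Then (\ref{conc}) gives $\Prob(r>1/2)\le C\eps\mu$, while $r\le2\|\Theta\|$ on $\{r\le1/2\}$. For small $\eps\mu$ we conclude that
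\begin{equation}\label{apriori}
\E\Theta=0\ \text{ and }\ \E r\le1/4\quad\Longrightarrow\quad\E r\le C\eps\mu<1/4 .
\end{equation}

\emph{Choice of the trim.} Let $\mathcal V$ be the space of vectors invariant under the automorphisms. If $\theta\in\mathcal V$, then $\E\Theta\in\mathcal V$. Let $\mathcal D$ be the set of $(\theta,\eps')\in\mathcal V\times[0,\eps]$ for which $\E r<1/4$ at error level $\eps'$.

The functions $\E r$ and $\E\Theta$ are continuous, so $\mathcal D$ is relatively open. It is also bounded. Indeed, on $\mathcal D$ the events $\|h\|<1$ and $|\rho_{ii}|\le2$ intersect, and (\ref{HJ}) then gives $|\theta_i|\le Cd_i$.

By (\ref{apriori}), $\E\Theta$ has no zero on the relative boundary of $\mathcal D$. Its Brouwer degree on the slices of $\mathcal D$ is therefore independent of $\eps'$. At $\eps'=0$ the only zero is $\theta=0$, with positive definite Jacobian $G|_{\mathcal V}$, so the degree is one. Hence there is a zero in the slice $\eps'=\eps$, and (\ref{apriori}) gives the first estimate.

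\emph{Size of the trim.} Write $\hat A=-L+B+\diag\theta$. Multiply $(\hat A\psi)_i=h_i\psi_i$ by $\omega$ and take expectations. Since $\E[\omega\psi]=(\E\omega)1_N$, the Laplacian term vanishes, and
\[
\theta_i\,\E\omega=\E[\omega h_i\psi_i]-\sum_j\E[B_{ij}\,\omega\psi_j].
\]
Here $\E\omega\ge1/2$, and the first term on the right is at most $C\eps\mu$ in absolute value.

The entry $B_{ij}$ is a centered function of $\rho_{ij}$ with Lipschitz constant $\eps|L_{ij}|$. By (\ref{Gt}) and (\ref{dh}), $\omega\psi_j$ is Lipschitz in $\rho_{ij}$ with constant $C\eps|L_{ij}|(G_{ii}+G_{jj})$. The covariance of two Lipschitz functions of a standard normal variable is bounded by the product of their Lipschitz constants. Therefore
\[
|\theta_i|\le C\eps\mu+C\eps^2\sum_jL_{ij}^2(G_{ii}+G_{jj}).
\]
The identity $G_{jj}^{1/2}=\max\{v_j:v^T(I+L)v\le1\}$ gives $G_{jj}\le2G_{ii}+2/w_{ij}$ for neighbors $i,j$. The last sum is thus at most $C(d_i^2G_{ii}+d_i)$. This is at most $CR_i$, because $G_{ii}\ge1/(1+d_i)$.
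\end{proof}

With this trim, $\hat A=A$ and $\|h\|\le c_0\delta/2$ outside an event of probability $C\eps\mu/\delta$. Lemma \ref{L1} then applies.

Now scale $\theta$ linearly to zero. By (\ref{dh}), as long as $\|h\|\le1$, the vector $h$ moves with velocity $-\tilde GM\theta$. Its norm is at most $C(\eps\mu+\eps^2\mu')$ by (\ref{Gt}) and Lemma \ref{L2}. We have proved that
\begin{equation}\label{suff}
\begin{aligned}
\eps\mu\le c\delta&\ \Longrightarrow\ \eps\text{ is admissible},\\
\eps\mu+\eps^2\mu'\le c\delta&\ \Longrightarrow\ \eps\text{ is admissible without trim}.
\end{aligned}
\end{equation}

\medskip
\textbf{Response of a reweighted network.} The sufficiency statements of both theorems follow from (\ref{suff}) and the next lemma. Its proof uses capacities, in the manner of \cite{Maz}, because they change by at most a constant factor under reweighting.

\begin{lemma}\label{L3}
For every network, $\mu\le C\alpha\Lambda$ and $\mu'\le C\alpha'\Lambda$. For a $K$-homogeneous network, $\mu\le C\Phi$ and $\mu'\le CR$.
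\end{lemma}

\begin{proof}
Fix a reweighting and a node $i$. Put $\tilde Q=M+\tilde L$ and $v=\tilde Ge_i$. For $t>0$, the truncation $v^t=\min(v,t)$ satisfies $(v^t)^T\tilde Qv^t\le(v^t)^T\tilde Qv\le t$. Hence $\capa\{v\ge t\}\le16/t$. Relabel the nodes so that $v_1\ge v_2\ge\dots$. Then
\begin{equation}\label{level}
v_q\le16/\capa\{1,\dots,q\}.
\end{equation}

\emph{General networks.} From (\ref{level}),
\[
\sum_qd_q^2v_q^2\le C\alpha^2\sum_q\frac{d_q^2}{d_1^2+\dots+d_q^2}\le C\alpha^2\Lambda .
\]
This bounds the variance of every entry of $\tilde GDg$, so $\mu\le C\alpha\sqrt{\Lambda\log 2N}\le C\alpha\Lambda$. In the same way,
\[
\sum_qR_qv_q\le C\alpha'\Big(1+\log\frac{\sum_q R_q}{\min_q R_q}\Big)\le C\alpha'\Lambda,
\]
where we used $1/N\le G_{qq}\le1$.

\emph{Homogeneous networks: rows of $\tilde G$.} Integration over spectral projections shows that, for every continuous nonincreasing $\phi\ge0$,
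\begin{equation}\label{hom}
\phi(L)_{ii}\le\frac KN\sum_k\phi(\ell_k/K).
\end{equation}
Also $\gamma(\ell/K)\le K\gamma(\ell)$. Taking $\phi=\gamma$ gives $R_i\le CR$, and hence $\mu'\le CR$ by (\ref{Gt}).

Let $|S|=q$, let $\pi$ be the uniform probability vector on $S$, and let $k=\lceil N/q\rceil$. The Cauchy--Schwarz inequality gives $\bar d/\capa(S)\le\pi^T\gamma(L)\pi$. Use $\gamma\le K\gamma_k+(\gamma-K\gamma_k)_+$, and apply (\ref{hom}) to the second term. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry, so
\[
\frac{\bar d}{\capa(S)}\le\frac{K\gamma_k}{q}+\frac{K^2}{N}\sum_{l\le k}\gamma_l\le C\eta_q,\qquad
\eta_q:=\frac1N\int_0^{N/q}\gamma_{\lceil t\rceil}\,dt .
\]
By (\ref{level}), $\bar d\,v_q\le C\eta_q$.

Put $b_j^2=\sum_{q\le N/k_j}\eta_q^2$. In the definition of $\eta_q$, split $\gamma_l$ into $\min(\gamma_l,\gamma_{k_j})$ and $(\gamma_l-\gamma_{k_j})_+$. Bound the sum over $q$ for the first part by an integral, and substitute $y=N/q$. Hardy's inequality then shows that this part contributes at most $2\tau_j$ to $b_j$. The second part vanishes for $j=0$. For $j\ge1$, splitting the sum below at $k_{j-1}$ shows that it contributes at most
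\[
(Nk_j)^{-1/2}\sum_{l<k_j}\gamma_l\le(k_{j-1}/k_j)^{1/2}\tau_0+\tau_{j-1}.
\]
Consequently,
\begin{equation}\label{bj}
\sum_{j\le J}2^{j/2}b_j\le C\Phi .
\end{equation}

\emph{Homogeneous networks: the maximum.} For real $q\in[1,N]$, define
\[
\|z\|_{(q)}=\max\Big\{\sum_l\pi_l|z_l|:\ 0\le\pi_l\le1/q,\ \sum_l\pi_l\le1\Big\}.
\]
Then $\|z\|_{(1)}=\|z\|$, and $\|z\|_{(q)}\le(q^{-1}\sum_l|z_l|^p)^{1/p}$ for $p\ge1$.

We spread the unit mass at $i$ as in the divisible sandpile \cite{LP}. Let $o$ minimize
\[
\tfrac12o^T\tilde Qo-o_i+q^{-1}\sum_lo_l\qquad\text{over }o\ge0,
\]
and put $\pi=e_i-\tilde Qo$. The optimality conditions give $\pi\le1/q$, with equality on the support of $o$. Off that support, $\tilde Qo\le0$, so $\pi\ge0$ everywhere. Also $\sum_l\pi_l=1-\sum_lm_lo_l\le1$. Thus $o$ is supported on at most $q$ nodes, and $0\le o=v-\tilde G\pi\le v$.

Take $q=q_j:=N/k_j$. Then $|Do|\le Cb_j$. For $Z=\tilde GDg$ we have $Z_i=\pi^TZ+Y_i$, where $Y_i=o^TDg$ is centered Gaussian with standard deviation at most $Cb_j$. Doing this for every $i$, and setting $q_{J+1}=1$, we get
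\[
\|Z\|_{(q_{j+1})}\le\|Z\|_{(q_j)}+\|Y\|_{(q_{j+1})}.
\]
For $p=2^{j+1}$ we have $N/q_{j+1}\le2^p$. Therefore
\[
\E\|Y\|_{(q_{j+1})}\le C(N/q_{j+1})^{1/p}\sqrt p\,b_j\le C2^{j/2}b_j .
\]
Finally, $\E\|Z\|_{(N)}=N^{-1}\sum_i\E|Z_i|\le Cb_0$. Summing over $j$ and using (\ref{bj}) gives $\mu\le C\Phi$.
\end{proof}

\medskip
\textbf{Necessity of the conditions.} Suppose that $\eps$ is admissible with a trim $\theta$. We extract a static constraint on $A$, and show that it cannot survive certain shifts of $\rho$ that barely change its law. The contraction condition in (ii) is not used, and the bound $\sigma\ge\sigma_0T$ enters only through $d_i\ge1$.

\emph{Step 1: an almost constant, almost null vector.} Choose $a\in\mathcal A$ and a unit vector $e=\Gamma e$ with $e^Ta>0$. For small $\delta_0$, there is a fixed $t_0>0$ such that the curve in (\ref{sync}) satisfies $e^Ts\ge c$ on $[0,t_0]$. By (\ref{sync}) and (iii),
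\[
\int_0^{t_0}\big(\dot x_i-F(x_i)-f_i(x_i)\big)\,dt=O(\delta).
\]
Define
\[
u_j=\int_0^{t_0}e^T\big((1+p_j)x_j+p_j'\big)\,dt\Big/\int_0^{t_0}e^Ts\,dt .
\]
Integrating (\ref{net}), we find that, with probability at least $3/4$, there is a vector $u$ with
\begin{equation}\label{null}
\|u-1_N\|\le C\delta,\qquad\|Au\|\le C\delta .
\end{equation}

\emph{Step 2: every link error is small.} Dividing $(Au)_i$ by $u_i$ gives
\[
\Big|\sum_jA_{ij}\Big|\le C\delta\Big(1+\sum_{j\ne i}|A_{ij}|\Big).
\]
By two applications of Markov's inequality, with probability at least $3/4$, at least half of the nodes satisfy $\sum_{j\ne i}|A_{ij}|\le8(1+\eps)d_i$. Given the off-diagonal entries, (\ref{null}) confines $\rho_{ii}$, at each such node, to a fixed interval of length $2t$, where $t=C\delta(1+\eps)/\eps$. Independence yields $\Prob(|g_1|\le t)^{N/2}\ge1/2$, so $t\ge c\sqrt{\log N}$. For small $\delta_0$, this implies
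\begin{equation}\label{log}
\eps\sqrt{\log N}\le C\delta .
\end{equation}
Let $\mathcal S$ be the set of $\rho$ for which (\ref{null}) has a solution and $|\eps\rho_{ij}|\le C\delta$ for all $i\ne j$. By (\ref{log}), we can choose the last constant so that $\Prob(\mathcal S)\ge0.74$.

\emph{Step 3: comparison of two realizations.} Suppose that $\rho,\rho'\in\mathcal S$ differ only on the diagonal, so that $A'=A+\diag\xi$. Let $u,u'$ be the corresponding vectors, and put $h_i=\log(u_i'/u_i)$. Use the reweighting $m_i=u_i^2$, $\tilde w_{ij}=A_{ij}u_iu_j$. It depends only on $\rho$ and $u$, and its factors are $1+O(\delta)$. Since $e^t-1\ge t$,
\[
\frac{(Au')_i}{u_i'}=\frac{(Au)_i}{u_i}+\sum_{j\ne i}A_{ij}\frac{u_j}{u_i}\big(e^{h_j-h_i}-1\big)\ge-C\delta-(M^{-1}\tilde Lh)_i .
\]
As $\|A'u'\|\le C\delta$ and $\|h\|\le C\delta$, we get $\xi\le C\delta1_N+(I+M^{-1}\tilde L)h$. Applying the stochastic matrix $\tilde GM=(I+M^{-1}\tilde L)^{-1}$ gives
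\begin{equation}\label{cmp}
\tilde GM\xi\le C\delta1_N .
\end{equation}

\emph{Step 4: general networks.} Fix $S$, and put $\Sigma=\sum_{i\in S}d_i^2$. Subtract $d_i/(2\sqrt\Sigma)$ from $\rho_{ii}$ for each $i\in S$. This shift has length $1/2$, so it changes the law of $\rho$ by less than $0.2$ in total variation. Some $\rho$ therefore lies in $\mathcal S$ together with its shift.

Thus (\ref{cmp}) holds with $\xi_i=\eps d_i^2/(2\sqrt\Sigma)$ on $S$ and $\xi_i=0$ elsewhere. If $v\ge1$ on $S$, then
\[
(1_N^TM\xi)^2\le(v^TM\xi)^2\le(v^T\tilde Qv)(\xi^TM\tilde GM\xi)\le C\delta\,(v^T\tilde Qv)(1_N^TM\xi).
\]
Minimizing over $v$ gives $\eps\sqrt\Sigma\le C\delta\capa(S)$. Hence $\eps\alpha\le C\delta$.

\emph{Step 5: homogeneous networks.} We can now use a much larger shift, provided that its location is random. This is the second moment method of signal detection \cite{IS}. Define
\[
P_j=\tau_j^{-1}\min(\gamma,\gamma_{k_j})(L),\qquad P=\sum_{j\le J}2^{j/2}P_j,\qquad\Phi'=N^{-1}\tr(\gamma(L)P).
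\]
From (\ref{Phi}) and (\ref{hom}) we have $\Phi'\ge\Phi$ and
\begin{equation}\label{Pj}
\tr P_j^2=N,\quad\|P_j\|_{\rm op}^2\le N/k_j,\quad(P_j^2)_{ii}\le K^3,\quad(\gamma(L)P)_{ii}\le K^3\Phi'.
\end{equation}
In particular, the set $X_0=\{i:(\gamma(L)P)_{ii}\ge\Phi'/2\}$ has at least $N/(2K^3)$ elements.

For a small $t>0$, let $\beta^i=-t\bar dD^{-1}Pe_i$. Adding $\beta^i$ to the diagonal of $\rho$ produces $\xi=t\eps\bar dPe_i$. Choose $i$ uniformly in $X_0$, independently of $\rho$. The $\chi^2$ divergence of the shifted law from the original law is the mean of $\exp((\beta^i)^T\beta^{i'})-1$ over $i,i'\in X_0$. It is at most
\begin{equation}\label{chi}
4K^6\,\E\big[\exp|(\beta^i)^T\beta^{i'}|-1\big],
\end{equation}
where $i,i'$ are now independent and uniform over all nodes.

Put $W=\bar d^2D^{-2}\le K^2I$. Grouping the terms $P_jWP_{j'}$ by $\max(j,j')$, we can write
\[
(\beta^i)^T\beta^{i'}=t^2\sum_j2^jZ_j(i,i').
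\]
By (\ref{Pj}), every entry of $P_jWP_{j'}$ is at most $C$ in absolute value. For $j'\le j$, its squared Frobenius norm is at most $CN^2/k_j$. Hence $|Z_j|\le C$ and $\E Z_j^2\le C/k_j$.

Let $j^*$ be the largest $j$ with $|Z_j|>4^{-j}$, or $0$ if there is none. Then $\sum_j2^j|Z_j|\le C2^{j^*}$ and $\Prob(j^*=j)\le C16^j/k_j$. So (\ref{chi}) is at most
\[
C\sum_{j\ge0}16^j\,2^{-2^j}\big(e^{Ct^22^j}-1\big),
\]
which tends to zero with $t$. Fix $t=t(K)$ so that the two laws are within $0.2$ in total variation.

With probability at least $0.28$, both $\rho$ and its shift lie in $\mathcal S$. Hence there are $\rho\in\mathcal S$ and $X\subset X_0$, with $|X|\ge|X_0|/4$, such that (\ref{cmp}) gives
\begin{equation}\label{diag}
t\eps\bar d\,(\tilde GMP)_{ii}\le C\delta\qquad\text{for all }i\in X .
\end{equation}

We compare $\tilde GM$ with $G$ on average over $X$. Since the reweighting factors are $1+O(\delta)$,
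\[
\tilde GM-G=G^{1/2}EG^{1/2}M+G(M-I),\qquad\|E\|_{\rm op}+\|M-I\|_{\rm op}\le C\delta .
\]
Horn's inequality \cite{HJ} states that $|\tr(B_1\cdots B_r)|\le\sum_ks_k(B_1)\cdots s_k(B_r)$, where $s_k$ denotes the singular values in decreasing order. Both $G$ and $P$ are nonincreasing functions of $L$. Inserting the coordinate projection onto $X$ as one factor, we obtain
\[
\bar d\,\Big|\sum_{i\in X}\big((\tilde GM-G)P\big)_{ii}\Big|\le C\delta\,\bar d\tr(GP)=C\delta N\Phi'.
\]
Summing (\ref{diag}) over $X$ now gives
\[
t\eps\,\big(|X|\Phi'/2-C\delta N\Phi'\big)\le C\delta|X| .
\]
Since $|X|\ge N/(8K^3)$, for small $\delta_0$ we conclude that $\eps\Phi\le C\delta$.

\emph{Step 6: no trim.} Let $\theta=0$, so that $A=-L+B$ with $B$ linear in $\rho$. On $\mathcal S$, the matrix $A$ has nonnegative off-diagonal entries and $Au\le C\delta u$ with $u>0$. By the Perron--Frobenius theorem, its largest eigenvalue is at most $C\delta$.

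With probability at least $0.48$, both $\rho$ and $-\rho$ lie in $\mathcal S$. On this event $\pm B\le Q_\delta:=L+C\delta I$ as quadratic forms. As $C\delta\le1$, it follows that
\[
BGB\le BQ_\delta^{-1}B\le Q_\delta .
\]
Fix $v\ne0$. The vector $Y=G^{1/2}Bv$ is centered Gaussian, so $\E e^{-\lambda|Y|^2}\le(1+2\lambda\E|Y|^2)^{-1/2}$. Taking $\lambda=1/(v^TQ_\delta v)$ gives $\E|Y|^2\le Cv^TQ_\delta v$. Keeping only the contribution of the diagonal errors to $\E|Y|^2$, we get
\[
\eps^2\sum_iR_iv_i^2\le C\,v^T(L+\delta I)v .
\]
The minimizers in the definition of capacity give $\eps^2\alpha'\le C$. The choice $v=1_N$ gives $\eps^2R\le C\delta$ for a homogeneous network. This completes the proofs of Theorems \ref{T1} and \ref{T2}. \qed

The shifts of Step 5, applied to the event $\{\|GDg\|\le4\E\|GDg\|\}$, also show that $\Phi\le C\,\E\|GDg\|$. Together with Lemma \ref{L3}, this identifies $\eps\Phi$, up to constants, with the expected linear response of the worst node to the diagonal errors. With the trim, a homogeneous network therefore keeps its accuracy for as long as this linear response is small.

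\medskip
\textbf{Examples.} We write $\asymp$ for equality up to factors independent of $N$. For the periodic cubic lattice of dimension $\nu$, the Nash inequality, which is stable under reweighting, gives $T\asymp N^{2/\nu}$ \cite{DS}. Take $\sigma\asymp N^{2/\nu}$ satisfying (iii). Then $\gamma_k\asymp(N/k)^{2/\nu}$. At fixed $\delta$, Theorem \ref{T1} gives the following orders for the largest admissible $\eps$.
\begin{center}
\begin{tabular}{c|ccc}
$\nu$&spectral gap $\ell_2$&without trim&with trim\\\hline
$1$&$N^{-2}$&$N^{-3/2}$&$N^{-3/2}$\\
$2$&$N^{-1}$&$(N\log N)^{-1/2}$&$N^{-1/2}$\\
$3$&$N^{-2/3}$&$N^{-1/3}$&$N^{-1/6}$\\
$4$&$N^{-1/2}$&$N^{-1/4}$&$(\log N)^{-1}$\\
$\ge5$&$N^{-2/\nu}$&$N^{-1/\nu}$&$(\log N)^{-1/2}$
\end{tabular}
\end{center}
Every tolerance in the table is polynomially larger than the spectral gap.

The table also shows where first-order reasoning fails. Take $\nu=3$ and $\eps=N^{-1/4}$. The linear response $\eps\Phi$ and the mean row sum of $\sigma(A-\diag\theta)$ are both of order $N^{-1/12}$, and so tend to zero. Yet $\eps^2R\asymp N^{1/6}$, and this level is not admissible without trim. Adding one suitable number to the whole diagonal makes it admissible.

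For a heterogeneous example, consider unweighted networks with bounded mean degree, $\sum_id_i^2\le N^2/\log^2N$, and normalized Laplacian gap at least $\lambda>0$. Preferential attachment networks with at least two links per new node have such a gap with high probability \cite{MPS}. Take $\sigma\asymp\log N$ satisfying (iii) and $\sigma\lambda\ge1$. According to whether the degree-weighted mean of a test vector is below or above $1/2$, one finds
\[
\capa(S)\ge\min\Big(\frac{\sigma\lambda}{4}\sum_{i\in S}d_i,\ \frac N8\Big).
\]
Thus $\alpha=O(1)$, $R_i=\sigma^2d_i^2/\capa\{i\}=O(\sigma d_i)$, and $\alpha'=O(\log N)$. By Theorem \ref{T2} and (\ref{log}), the tolerance lies between constant multiples of $\delta/\log N$ and $\delta/\sqrt{\log N}$, with or without trim. Hubs therefore cost no power of $N$ for these random errors. This contrasts with the $N^{-1/2}$ bound obtained in \cite{MMP} for a different, worst-case class of perturbations.

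\medskip
\textbf{Conclusions.} A Laplacian with random row sums is an Anderson Hamiltonian, and the trim plays the role of its renormalization constant. On Euclidean spaces, this renormalization is known in dimensions up to three \cite{Lab}, and the critical dimension four is studied in \cite{GR,DSh}. Gaussian concentration is used in place of diagrammatic estimates in \cite{LOTT}. The functional $\Phi$ has the form that Marcus and Pisier found for suprema of random Fourier series \cite{MP}. The argument given here needs no expansion and no Euclidean structure, which is why it applies to arbitrary undirected networks.

Under (i)--(iii), we have found the tolerance to symmetric Gaussian coupling errors up to constants for homogeneous networks, and up to a logarithm, at fixed accuracy, for all others. The results justify the order of magnitude of the first-order response far beyond the range of spectral perturbation theory. They also identify the quadratic term that must be added to it or trimmed away.

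The sufficiency results do not cover directed networks, asymmetric errors, or coupling below the threshold in (iii). Nor do they cover the R\"ossler example of \cite{SP}, whose uncoupled variables are not contracting, although the necessary conditions apply to it whenever $\sigma\min_id_i\ge1$. At weaker coupling, bubbling \cite{ROH} can be an additional obstruction, and we have not determined the tolerance there.

\begin{thebibliography}{99}
\bibitem{Rev} A. Arenas, A. D\'iaz-Guilera, J. Kurths, Y. Moreno and C. Zhou, Phys. Rep. \textbf{469} (2008) 93.
\bibitem{PC} L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. \textbf{80} (1998) 2109.
\bibitem{SP} F. Sorrentino and M. Porfiri, \emph{Analysis of parameter mismatches in the master stability function for network synchronization}, arXiv:1102.1709.
\bibitem{ROH} J. G. Restrepo, E. Ott and B. R. Hunt, Phys. Rev. E \textbf{69} (2004) 066215.
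\bibitem{SBN} J. Sun, E. M. Bollt and T. Nishikawa, \emph{Master stability functions for coupled near-identical dynamical systems}, arXiv:0811.0649.
\bibitem{PN} A. Pogromsky and H. Nijmeijer, IEEE Trans. Circuits Syst. I \textbf{48} (2001) 152.
\bibitem{MS} S. Manaffam and A. Seyedi, \emph{Probability of stability of synchronization in random networks of mismatched oscillators}, arXiv:1407.7273.
\bibitem{NPS} A. Nazerian, S. Panahi and F. Sorrentino, \emph{Synchronization in networked systems with large parameter heterogeneity}, arXiv:2304.07841.
\bibitem{PERV} T. Pereira, J. Eldering, M. Rasmussen and A. Veneziani, Nonlinearity \textbf{27} (2014) 501.
\bibitem{MMP} D. M. N. Maia, E. E. N. Macau and T. Pereira, SIAM J. Appl. Dyn. Syst. \textbf{15} (2016) 1563.
\bibitem{BT} B. Blasius and R. T\"onjes, Phys. Rev. Lett. \textbf{95} (2005) 084101.
\bibitem{Pis} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Lecture Notes in Math. 1206 (Springer, 1986).
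\bibitem{Maz} V. Maz'ya, \emph{Sobolev Spaces} (Springer, 2011).
\bibitem{LP} L. Levine and Y. Peres, Potential Anal. \textbf{30} (2009) 1.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models} (Springer, 2003).
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis} (Cambridge University Press, 1991), Sec. 3.3.
\bibitem{DS} P. Diaconis and L. Saloff-Coste, J. Theoret. Probab. \textbf{9} (1996) 459.
\bibitem{MPS} M. Mihail, C. Papadimitriou and A. Saberi, J. Comput. Syst. Sci. \textbf{72} (2006) 239.
\bibitem{Lab} C. Labb\'e, J. Funct. Anal. \textbf{277} (2019) 3187.
\bibitem{GR} S. Gabriel and T. Rosati, \emph{Fluctuations in the weakly coupled 4D Anderson Hamiltonian}, arXiv:2602.22509.
\bibitem{DSh} Y. Deng and H. Shen, \emph{The four-dimensional Anderson model: a case study for critical SPDEs}, arXiv:2607.10105.
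\bibitem{LOTT} P. Linares, F. Otto, M. Tempelmayr and P. Tsatsoulis, \emph{A diagram-free approach to the stochastic estimates in regularity structures}, Invent. Math. \textbf{237} (2024).
\bibitem{MP} M. B. Marcus and G. Pisier, \emph{Random Fourier Series with Applications to Harmonic Analysis} (Princeton University Press, 1981).
\end{thebibliography}

\end{document}
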